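# On the Weakest Constraint Qualifications and a Sharp Multiplier Rule for Multiobjective Optimization Problems with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth optimization problems with $r$ objectives and a cardinality constraint $\|x\|_0\le\alpha$, together with their continuous relaxation in variables $(x,y)$. By a result of Garmanjani, Krulikovski and Ramos, if the remaining constraints are affine and the objective $F$ depends only on $x$, then local weak Pareto optimal solutions of the relaxation satisfy the weak Karush-Kuhn-Tucker conditions. We extend this result to objectives that also depend on $y$: the conditions then hold up to at most $\min\{r-1,\operatorname{rank}\nabla_yF\}$ exceptional biactive indices. This bound is sharp and does not depend on the number of constraints. For nonlinear constraints, we find the constraint qualification (CQ) that is necessary and sufficient for this rule, and also the one that is necessary and sufficient when the objectives depend only on $x$. For $r\ge2$, both are strictly weaker than the earlier condition MOP-WCQ, which we show can fail for affine constraints. Finally, we characterize when local weak Pareto optimality of $\bar x$ in the original problem forces stationarity of every feasible pair $(\bar x,\bar y)$. This CQ coincides with the Abadie condition if $r\ge\alpha$ and, for convex constraints, if $r\ge\min\{\alpha,\alpha-\|\bar x\|_0+1\}$. Neither threshold can be lowered.

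**Keywords:** Multiobjective optimization, Cardinality constraints, Weakest constraint qualifications, Stationarity, Proper efficiency.

**AMS Subject Classification:** 90C29, 90C30, 90C33, 90C46

## 1 Introduction

This paper concerns multiobjective programs with cardinality constraints (MOPCaC), in which several objectives are minimized over vectors with at most $\alpha$ nonzero components. Sparse portfolio selection and feature selection are typical examples. In the scalar case, a well-established approach replaces the cardinality constraint by complementarity conditions involving an auxiliary variable $y$ [3, 4, 14]. Other works treat the constraint directly, for one objective [2, 17] or for several [12, 15].

Garmanjani, Krulikovski and Ramos [6] carried the relaxation over to the multiobjective case. They used the multiobjective normal cone of Haeser and Ramos [9], see also Stein and Volk [16], to define a constraint qualification (CQ) called MOP-WCQ. In [6, Theorem 4.1], it is presented as the weakest CQ under which local weak Pareto optimal solutions are weak CaC-S-stationary, that is, weak Karush-Kuhn-Tucker (KKT) points of the relaxation. Then [6, Theorem 4.2] asserts that affine constraints always satisfy MOP-WCQ, and hence always guarantee this stationarity. All our references to [6] are to its version of July 2022.

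The stationarity conclusion is correct. However, MOP-WCQ characterizes the KKT conditions for objectives $F(x,y)$ of both variables. For $r\ge2$ objectives, we show that it can fail for affine constraints and that it is not the weakest CQ for objectives $F(x)$. We replace these statements by the following sharp results, in which all data are continuously differentiable.

1. For affine constraints and any objective $F(x,y)$, local weak Pareto optimal solutions of the relaxation satisfy the weak KKT conditions up to at most $\min\{r-1,\operatorname{rank}\nabla_yF\}$ exceptional indices. The bound is attained (Theorem 4.2 and Example 4.1). Rank zero gives the stationarity conclusion of [6, Theorem 4.2], and $r=1$ gives the scalar result of [4].

2. For nonlinear constraints, we find the weakest CQ for this rule. It consists of conditions on coordinate subspaces, graded so that fixing one more variable uses up one objective. The first of these conditions alone is the weakest CQ for the objectives $F(x)$ considered in [6] (Theorem 4.1). The same CQs are the weakest ones for the corresponding rules with positive weights at properly efficient solutions (Theorem 4.3).

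3. For the original problem, we find the weakest CQ for stationarity of all feasible pairs $(\bar x,\bar y)$. It coincides with the Abadie condition once $r\ge\alpha$, whatever the number of variables. For convex constraints the threshold is $\min\{\alpha,\alpha-\|\bar x\|_0+1\}$. Both thresholds are sharp (Theorem 5.2 and Examples 5.1 and 5.2).

We obtain multipliers by combining those of the individual branches through a fixed point argument. This idea is due to Harder [10, 11], who developed it for scalar problems with complementarity constraints. Related sign conditions occur in the $\mathcal Q_M$-stationarity of Benko and Gfrerer [1]. To our knowledge, the bound on the exceptional indices, the graded CQ and the two thresholds are new.

Section 2 states the problems and collects the required facts about cones. Section 3 introduces the stationarity concept and derives it from a linearized optimality condition. Section 4 contains the weakest CQs, the linear case and the results with positive weights. Section 5 studies the influence of the number of objectives, and Section 6 concludes.

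**Notation.** We write $[n]=\{1,\dots,n\}$, $I_\pm(x)=\{i\mid x_i\ne0\}$, $I_0(x)=\{i\mid x_i=0\}$ and $\|x\|_0=|I_\pm(x)|$. For $I\subset[n]$, let $\mathbb R^I=\{x\in\mathbb R^n\mid I_\pm(x)\subset I\}$. The symbol $e$ denotes a vector of ones, $e_i$ a canonical vector, and $x*y$ the componentwise product. Vector inequalities, including strict ones, hold in every component. The unit simplex of $\mathbb R^r$ is $\Delta$, the Jacobian of $F$ is $\nabla F$, and the Bouligand tangent cone to $Q$ at $z$ is $T_Q(z)$.

## 2 Problem statement

Let $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ be continuously differentiable, let $0<\alpha<n$ be an integer, and put $X=\{x\mid g(x)\le0,\ h(x)=0\}$. The MOPCaC is

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in X,\ \ \|x\|_0\le\alpha. \tag{1}$$

The feasible set of its relaxation is

$$\Omega=\{(x,y)\mid x\in X,\ \ e^Ty\ge n-\alpha,\ \ 0\le y\le e,\ \ x*y=0\},$$

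and we consider the problem

$$\text{minimize } F(x,y)\quad\text{subject to}\quad (x,y)\in\Omega. \tag{2}$$

Throughout, $F=(f_1,\dots,f_r)^T$ is continuously differentiable. The relaxed problem of [6] is the case $F=F(x)$. A point $\bar z\in Q$ is *local weak Pareto optimal* for $F$ on $Q$ if no $z\in Q$ near $\bar z$ satisfies $F(z)<F(\bar z)$.

Fix $\bar z=(\bar x,\bar y)\in\Omega$ and set

$$K=I_\pm(\bar x),\qquad J=I_0(\bar y),\qquad I_{00}=J\setminus K.$$

Then $K\subset J$ and $|J|\le\alpha$. The elements of $I_{00}$ are the *biactive* indices. Let

$$L=\{u\mid \nabla g_i(\bar x)^Tu\le0\text{ if }g_i(\bar x)=0,\ \ \nabla h(\bar x)u=0\}.$$

For $K\subset I\subset[n]$, define

$$L_I=L\cap\mathbb R^I,\qquad T_I=T_{X\cap\mathbb R^I}(\bar x).$$

Both cones increase with $I$. We have $T_I\subset L_I$, with equality if $g$ and $h$ are affine. For the variable $y$, define

$$V=\left\{v\in\mathbb R^n\ \middle|\ \begin{array}{ll} v_i=0\text{ if }i\in K, & v_i\ge0\text{ if }i\in I_{00},\\ v_i\le0\text{ if }\bar y_i=1, & e^Tv\ge0\text{ if }e^T\bar y=n-\alpha\end{array}\right\},$$

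and let $\sigma(v)=\{i\in I_{00}\mid v_i>0\}$. In this notation, the linearized cone and the CaC-linearized cone of [4, 6] at $\bar z$ are

$$D_\Omega=L_J\times V,\qquad D_\Omega^{CaC}=\{(u,v)\mid v\in V,\ u\in L_{J\setminus\sigma(v)}\}. \tag{3}$$

The cone $T_\Omega=T_\Omega(\bar z)$ has a similar description; compare the decomposition into branches in [4].

**Lemma 2.1** *We have $T_\Omega=\{(u,v)\mid v\in V,\ u\in T_{J\setminus\sigma(v)}\}$.*

*Proof.* Let $(x^k,y^k)\in\Omega$ and $t_k\downarrow0$ satisfy $((x^k,y^k)-\bar z)/t_k\to(u,v)$. For large $k$, we have $y_i^k=0$ on $K$, and the linear constraints on $y$ then give $v\in V$. Also, $y^k_i>0$ if $i\notin J$ or $i\in\sigma(v)$. Hence $x^k\in X\cap\mathbb R^{J\setminus\sigma(v)}$ and $u\in T_{J\setminus\sigma(v)}$.

Conversely, let $v\in V$, and let $x^k\in X\cap\mathbb R^{J\setminus\sigma(v)}$ and $t_k\downarrow0$ satisfy $(x^k-\bar x)/t_k\to u$. The vector $\bar y+t_kv$ vanishes on $J\setminus\sigma(v)$ and satisfies the linear constraints for large $k$. Thus $(x^k,\bar y+t_kv)\in\Omega$. ■

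For each $B\subset I_{00}$, the vector $\sum_{i\in B}e_i$ lies in $V$. Therefore the CaC-Abadie CQ (CaC-ACQ), defined by $T_\Omega=D_\Omega^{CaC}$, holds if and only if $T_I=L_I$ for all $K\subset I\subset J$.

**Lemma 2.2** *The convex cone $V$ is generated by finitely many vectors $w^1,\dots,w^N$ with $|\sigma(w^j)|\le1$.*

*Proof.* Let $i$ range over the indices outside $K$ with $\bar y_i<1$, and let $l$ range over those with $\bar y_l>0$. If $e^T\bar y>n-\alpha$, take the vectors $e_i$ and $-e_l$. Otherwise, take the vectors $e_i$ and $e_i-e_l$. These belong to $V$. A nonzero $v\in V$ with positive and negative parts $v^+,v^-$ satisfies $e^Tv^+\ge e^Tv^-$ and $e^Tv^+>0$, and

$$v=\sum_{i,l}\frac{v_i^+v_l^-}{e^Tv^+}(e_i-e_l)+\Big(1-\frac{e^Tv^-}{e^Tv^+}\Big)v^+.\qquad ■$$

We fix such generators and write $\sigma(S)=\bigcup_{j\in S}\sigma(w^j)$ for $S\subset[N]$. Thus $|\sigma(S)|\le|S|$.

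The next lemma is essentially in [9] and goes back to Gould and Tolle [8] for $r=1$. We include a proof for completeness.

**Lemma 2.3** *Let $\bar z$ belong to a subset $Q$ of a Euclidean space, and let $M$ be a matrix with $r$ rows. There is a continuously differentiable $F$ with $\nabla F(\bar z)=M$ for which $\bar z$ is local weak Pareto optimal on $Q$ if and only if no $d\in T_Q(\bar z)$ satisfies $Md<0$.*

*Proof.* Necessity follows from a first-order expansion. For sufficiency, let $\omega(t)$ be the supremum of $0$ and the numbers

$$-\frac{\max_i\,(M(z-\bar z))_i}{\|z-\bar z\|},\qquad z\in Q,\quad 0<\|z-\bar z\|\le t.$$

The function $\omega$ is bounded and nondecreasing. By the hypothesis and compactness of the unit sphere, $\omega(t)\to0$ as $t\downarrow0$. Hence

$$\psi(t)=\int_0^{2t}\frac1\tau\int_\tau^{2\tau}\omega(\xi)\,d\xi\,d\tau$$

is continuously differentiable, with $\psi(0)=\psi'(0)=0$ and $\psi(t)\ge t\omega(t)$. The mapping $F(z)=M(z-\bar z)+\psi(\|z-\bar z\|)e$ is continuously differentiable, has $F(\bar z)=0$ and $\nabla F(\bar z)=M$, and satisfies $\max_if_i\ge0$ on $Q$. ■

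**Definition 2.1** *Let $T$ be a cone containing the origin. We write $d\in H_r(T)$ if, for every matrix $M$ with $r$ rows such that $Md<0$, there is $d'\in T$ with $Md'<0$.*

This is the construction of [9], which is viewed as a generalized bipolar cone in [16]. We have $T\subset H_{r+1}(T)\subset H_r(T)$, as one sees by repeating a row, and $H_1(T)$ is the closed convex hull of $T$.

The regular $r$-multiobjective normal cone to $\Omega$ at $\bar z$ consists of the tuples $(v_i)_{i=1}^r$ with $\min_iv_i^Td\le0$ for all $d\in T_\Omega$. So the cone $\mathfrak L_\Omega(\bar x,\bar y;r)$ of [6] equals $H_r(T_\Omega)$, and MOP-WCQ is the inclusion

$$D_\Omega\subset H_r(T_\Omega). \tag{4}$$

**Lemma 2.4** *If $d\in H_r(T)$, then $Md\in\operatorname{cl}(MT)$ for every matrix $M$ with $r$ rows.*

*Proof.* We may assume that $b=Md\neq0$. Choose a basis $b^1,\dots,b^r$ of $\mathbb R^r$ with sum $b$. For $\varepsilon>0$, the matrix $R$ with columns $b+\varepsilon b^i$ is invertible, and $Re=(r+\varepsilon)b$. Thus $-R^{-1}Md<0$, so $R^{-1}Md'>0$ for some $d'\in T$. After scaling $d'$, the vector $Md'$ is a convex combination of the columns of $R$. Hence $\|Md'-b\|\le\varepsilon\max_i\|b^i\|$. ■

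## 3 Stationarity concepts for the relaxed problem

Given an objective $F$ of (2), write

$$A=\nabla_xF(\bar z),\qquad C=\nabla_yF(\bar z),\qquad q(F)=\min\{r-1,\operatorname{rank}C\}.$$

**Definition 3.1** *Let $q\ge0$ be an integer. Consider multipliers $\lambda\in\mathbb R^r$, $\lambda^g\in\mathbb R^m_+$, $\lambda^h\in\mathbb R^p$, $\theta\ge0$ and $\gamma,\nu\in\mathbb R^n$ such that*

$$A^T\lambda+\nabla g(\bar x)^T\lambda^g+\nabla h(\bar x)^T\lambda^h+\gamma=0,\qquad \lambda^g*g(\bar x)=0,\qquad \gamma_i=0\ \ (i\in K), \tag{5}$$

$$\begin{gathered}C^T\lambda=\theta e+\nu,\qquad \theta\,(e^T\bar y-n+\alpha)=0,\\ \nu_i\ge0\ \ (i\in I_{00}),\qquad \nu_i=0\ \ (0<\bar y_i<1),\qquad \nu_i\le0\ \ (\bar y_i=1),\end{gathered} \tag{6}$$

$$\gamma_i\nu_i=0\ \ (i\in I_{00}),\qquad |\{i\in I_{00}\mid\gamma_i\ne0\}|\le q. \tag{7}$$

*We call $\bar z$ a* weak CaC-S$_q$-stationary point *if such multipliers exist with $\lambda\in\Delta$, and a* strong CaC-S$_q$-stationary point *if, in addition, $\lambda>0$. The indices $i\in I_{00}$ with $\gamma_i\ne0$ are called* exceptional.

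For $q=0$, these are the weak and strong KKT conditions of (2). If also $F=F(x)$, we can take $\theta=0$ and $\nu=0$, and we recover weak and strong CaC-S-stationarity [6, Definition 3.1].

We use two standard alternatives. First, by Farkas' lemma, (5) can be solved with $\gamma$ vanishing on a set $I\supset K$ if and only if $\lambda^TAu\ge0$ for all $u\in L_I$. Likewise, (6) can be solved if and only if $\lambda^TCv\ge0$ for all $v\in V$. Second, by separation, $Md<0$ has no solution in a convex cone if and only if some $\lambda\in\Delta$ satisfies $\lambda^TMd\ge0$ on that cone.

Define the compact convex sets

$$P(I)=\{\lambda\in\Delta\mid\lambda^TAu\ge0\text{ for all }u\in L_I\}.$$

For $F=F(x)$, the two alternatives give

$$\bar z\text{ is weak CaC-S-stationary}\iff P(J)\neq\emptyset\iff\text{no }u\in L_J\text{ satisfies }Au<0. \tag{8}$$

When $F$ depends on $y$, different branches of $\Omega$ may need different weights $\lambda$. The next lemma combines them. Its fixed point step follows the approach of Harder [11], and a generic perturbation supplies the linear independence.

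**Lemma 3.1** *Let $c_1,\dots,c_N\in\mathbb R^r$. For $S\subset[N]$, let $P_S\subset\Delta$ be closed convex sets with $P_S\subset P_{S'}$ whenever $S\subset S'$. Suppose that each $P_S$ contains a point $\lambda^S$ with $c_j^T\lambda^S\ge0$ for all $j\in S$. Then there are $S\subset[N]$ and $\lambda\in P_S$ such that*

1. *$c_j^T\lambda\ge0$ for all $j\in[N]$, with equality for $j\in S$;*
2. *the family consisting of $e$ and $c_j$, $j\in S$, is linearly independent.*

*Proof.* For $t\in[0,1]^N$, consider the convex combination

$$\lambda(t)=\sum_{S\subset[N]}\Big(\prod_{j\in S}t_j\prod_{j\notin S}(1-t_j)\Big)\lambda^S.$$

A set $S$ with a positive coefficient satisfies $\{j\mid t_j=1\}\subset S\subset\{j\mid t_j>0\}$. Therefore

$$\lambda(t)\in P_{\{j\mid t_j>0\}},\qquad c_j^T\lambda(t)\ge0\ \text{ if }t_j=1. \tag{9}$$

Take $\varepsilon\in\mathbb R^N$ with $\varepsilon>0$, and put $\varphi_j(t)=c_j^T\lambda(t)+\varepsilon_j$. By Brouwer's theorem, some $t\in[0,1]^N$ equals the projection of $t-\varphi(t)$ onto $[0,1]^N$. At this point, $t_j<1$ implies $\varphi_j(t)\ge0$, and $t_j>0$ implies $\varphi_j(t)\le0$. The value $t_j=1$ is impossible, since (9) would give $\varphi_j(t)\geq\varepsilon_j>0$. With $S=\{j\mid t_j>0\}$ and $\lambda=\lambda(t)$, we obtain

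$$\lambda\in P_S,\qquad c_j^T\lambda\ge-\varepsilon_j\ \ (j\in[N]),\qquad c_j^T\lambda=-\varepsilon_j\ \ (j\in S). \tag{10}$$

For each $S$ that violates item 2, fix a relation $\sum_{j\in S}\tau_jc_j=\tau_0e$ with $(\tau_j)_{j\in S}\ne0$. If such an $S$ occurs in (10), then $e^T\lambda=1$ gives $\sum_{j\in S}\tau_j\varepsilon_j=-\tau_0$. These equations define finitely many hyperplanes.

Choose positive vectors $\varepsilon^k\to0$ outside these hyperplanes. The corresponding sets $S$ satisfy item 2. Along a subsequence, $S$ is constant and the points $\lambda$ converge in $P_S$. Passing to the limit in (10) gives item 1. ■

**Theorem 3.1** *If no $(u,v)\in D_\Omega^{CaC}$ satisfies $Au+Cv<0$, then $\bar z$ is a weak CaC-S$_{q(F)}$-stationary point.*

*Proof.* Put $c_j=Cw^j$ and $P_S=P(J\setminus\sigma(S))$. These sets increase with $S$. By (3), the convex cone

$$L_{J\setminus\sigma(S)}\times\operatorname{cone}\{w^j\mid j\in S\}$$

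is contained in $D_\Omega^{CaC}$. Separation therefore gives $\lambda^S\in P_S$ with $c_j^T\lambda^S\ge0$ for $j\in S$.

Let $S$ and $\lambda$ be given by Lemma 3.1. By item 2 of that lemma, $|S|\le r-1$ and $|S|\le\operatorname{rank}C$. Hence $|\sigma(S)|\le q(F)$.

Since $\lambda\in P_S$, system (5) has a solution with $\gamma$ vanishing on $J\setminus\sigma(S)$. So all exceptional indices lie in $\sigma(S)$. Since $\lambda^TCw^j\ge0$ for all $j$, system (6) has a solution as well.

It remains to show that $\nu_i=0$ for $i\in\sigma(S)$. Choose $j\in S$ with $w_i^j>0$. Then

$$0=c_j^T\lambda=\theta\,e^Tw^j+\sum_{l=1}^n\nu_lw^j_l.$$

Every term on the right is nonnegative, by (6) and $w^j\in V$. Thus $\nu_i=0$, which proves (7). ■

## 4 The weakest constraint qualifications for the relaxed problem

### 4.1 Constraint qualifications for weak stationarity

Our CQs involve only the set $X$, its linearization and their intersections with coordinate subspaces.

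**Definition 4.1** *Let $0\le q\le r-1$. We say that $\mathrm{CQ}(r,q)$ holds at $\bar z$ if*

$$L_{J\setminus B}\subset H_{r-|B|}(T_{J\setminus B})\qquad\text{for every }B\subset I_{00}\text{ with }|B|\le q. \tag{11}$$

In particular, $\mathrm{CQ}(r,0)$ is the single inclusion $L_J\subset H_r(T_J)$. CaC-ACQ implies all these conditions. The following lemma explains why the order $r-|B|$ suffices in (11).

**Lemma 4.1** *Assume $\mathrm{CQ}(r,q)$, and let $A,C\in\mathbb R^{r\times n}$ satisfy $\min\{r-1,\operatorname{rank}C\}\le q$. If $Au+Cv<0$ has a solution in $D_\Omega^{CaC}$, then it has a solution in $T_\Omega$.*

*Proof.* Suppose that there is no solution in $T_\Omega$, and put $c_j=Cw^j$. Consider triples $(S,u,t)$ with

$$S\subset[N],\qquad u\in L_{J\setminus\sigma(S)},\qquad t=(t_j)_{j\in S}\ge0,\qquad Au+\sum_{j\in S}t_jc_j<0. \tag{12}$$

Such a triple exists. Indeed, take a solution $(u,v)\in D_\Omega^{CaC}$ and write $v=\sum_{j\in S}t_jw^j$ with $t>0$. The generators are nonnegative on $I_{00}$, so $\sigma(v)=\sigma(S)$.

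Choose a triple with $\ell=|S|$ minimal, and put $B=\sigma(S)$ and $Z=\operatorname{span}\{c_j\mid j\in S\}$. An index with $t_j=0$ could be deleted from $S$, so $t>0$. Moreover, the vectors $c_j$, $j\in S$, are linearly independent. Otherwise we could move $t$ along a linear relation until its first component vanishes. Hence $\dim Z=\ell$.

We claim that

$$AT_{J\setminus B}+Z\ \text{ contains no vector }b<0. \tag{13}$$

Suppose that $Au'+\sum_{j\in S}t'_jc_j<0$ with $u'\in T_{J\setminus B}$ and real numbers $t'_j$. If $t'\ge0$, then $(u',\sum_jt'_jw^j)\in T_\Omega$ by Lemma 2.1, contrary to our assumption. Otherwise, the segment from $(u,t)$ to $(u',t')$ contains a point $(u'',t'')$ such that $t''\ge0$ has a zero component. By convexity of $L_{J\setminus B}$, the triple $(S,u'',t'')$ satisfies (12). Deleting that component contradicts minimality. This proves (13).

By (13), $Z\ne\mathbb R^r$. Consequently,

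$$|B|\le\ell\le\min\{r-1,\operatorname{rank}C\}\le q,$$

and (11) gives $u\in H_{r-|B|}(T_{J\setminus B})\subset H_{r-\ell}(T_{J\setminus B})$.

Let $M\in\mathbb R^{(r-\ell)\times r}$ have kernel $Z$. Lemma 2.4 yields $MAu\in\operatorname{cl}(MAT_{J\setminus B})$, that is, $Au\in\operatorname{cl}(AT_{J\setminus B}+Z)$. The negative vector in (12) then belongs to the same closure. Since $\{b\mid b<0\}$ is open, this contradicts (13). ■

We can now prove the main result.

**Theorem 4.1** *Let $\bar z\in\Omega$ and $r\ge1$.*

1. *If $\bar z$ is a local weak Pareto optimal solution of (2) and $\mathrm{CQ}(r,q(F))$ holds, then $\bar z$ is a weak CaC-S$_{q(F)}$-stationary point.*

2. *$\mathrm{CQ}(r,0)$ holds if and only if $\bar z$ is weak CaC-S-stationary for every objective $F=F(x)$ for which it is a local weak Pareto optimal solution of (2).*

3. *The following statements are equivalent:*

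   *(a) $\mathrm{CQ}(r,r-1)$ holds;*

   *(b) $D_\Omega^{CaC}\subset H_r(T_\Omega)$;*

   *(c) $\bar z$ is weak CaC-S$_{q(F)}$-stationary for every objective $F=F(x,y)$ for which it is a local weak Pareto optimal solution of (2).*

*Proof.* 1. By Lemma 2.3, $Au+Cv<0$ has no solution in $T_\Omega$. By Lemma 4.1, it has none in $D_\Omega^{CaC}$. Now apply Theorem 3.1.

Before proving the other items, we note a consequence of Lemma 2.3. If the inclusion in (11) fails for a set $B$, there are a continuously differentiable $G:\mathbb R^n\to\mathbb R^{r-|B|}$ and a vector $u$ such that

$$\bar x\text{ is local weak Pareto optimal for }G\text{ on }X\cap\mathbb R^{J\setminus B},\qquad u\in L_{J\setminus B},\qquad\nabla G(\bar x)u<0. \tag{14}$$

2. Sufficiency is item 1 with $q(F)=0$. If $\mathrm{CQ}(r,0)$ fails, take $F=G$ from (14) with $B=\emptyset$. Every $(x,y)\in\Omega$ near $\bar z$ has $x\in X\cap\mathbb R^J$, so $\bar z$ is local weak Pareto optimal for (2). By (8), it is not weak CaC-S-stationary.

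3. Lemma 4.1 shows that (a) implies (b). Lemma 2.3 and Theorem 3.1 show that (b) implies (c).

Assume (c). By item 2, the inclusion in (11) holds for $B=\emptyset$. Suppose that it fails for some $B$ with $1\le|B|\le r-1$, and take $G$ and $u$ from (14). Define

$$F(x,y)=\begin{pmatrix}(-y_i)_{i\in B}\\[2pt] G(x)+\big(\sum_{i\in I_{00}\setminus B}y_i\big)e\end{pmatrix}\in\mathbb R^r.$$

Suppose that $(x,y)\in\Omega$ is near $\bar z$ and $F(x,y)<F(\bar z)$. The first block gives $y_i>0$ on $B$, so $x\in X\cap\mathbb R^{J\setminus B}$. The second block gives $G(x)<G(\bar x)$, contradicting (14). Thus $\bar z$ is local weak Pareto optimal.

By (c), conditions (5)–(7) hold with some $\lambda=(\mu,\eta)\in\Delta$, split according to the two blocks. For $i\in B$, (6) gives

$$0\le\nu_i=-\mu_i-\theta.$$

As $B\ne\emptyset$, we obtain $\mu=0$ and $\theta=0$, and hence $e^T\eta=1$. For $i\in I_{00}\setminus B$, (6) now gives $\nu_i=1$, so $\gamma_i=0$ by (7). Therefore $\gamma$ vanishes on $J\setminus B$. Multiplying (5) by $u$, we find $\eta^T\nabla G(\bar x)u\ge0$. This contradicts (14). ■

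The theorem also shows exactly how much more MOP-WCQ requires.

**Corollary 4.1** *Let $r\ge2$. MOP-WCQ holds at $\bar z$ if and only if $\mathrm{CQ}(r,r-1)$ holds and $L_J=L_K$.*

*Proof.* If $L_J=L_K$, then $D_\Omega=D_\Omega^{CaC}$, so (4) is equivalent to $\mathrm{CQ}(r,r-1)$ by Theorem 4.1. Otherwise, take $u\in L_J$ and $i\in I_{00}$ with $u_i\ne0$. The linear forms $(u',v')\mapsto-u_iu'_i$ and $(u',v')\mapsto-v'_i$ are both negative at $(u,e_i)\in D_\Omega$. By Lemma 2.1, they are never both negative on $T_\Omega$. Hence $(u,e_i)\notin H_2(T_\Omega)$, and (4) fails. ■

**Remark 4.1** In [6, Section 4.1], it is asked whether CaC-ACQ, or the inclusion in item 3(b), guarantees weak CaC-S-stationarity for objectives $F(x)$. Theorem 4.1 answers both questions affirmatively. The point offered as a counterexample in [6, Example 4.1] is in fact weak CaC-S-stationary, with $\lambda=(1,0)$, $\lambda^h=0$ and $\gamma=(-1,0)$.

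### 4.2 Weak stationarity: Linear case

**Theorem 4.2** *Let $g$ and $h$ be affine. Every local weak Pareto optimal solution $\bar z$ of (2) satisfies (5)–(7) with $\lambda\in\Delta$ and*

$$q=\min\{r-1,\ \operatorname{rank}\nabla_yF(\bar z)\}.$$

*For $r\ge2$, MOP-WCQ holds at a feasible point if and only if $L_J=L_K$.*

*Proof.* Here $T_I=L_I$ for all $I\supset K$, so $\mathrm{CQ}(r,r-1)$ holds. Apply Theorem 4.1 and Corollary 4.1. ■

There are never more than $\alpha$ biactive indices. Subject to this restriction, every value of the bound is attained.

**Example 4.1** *(The number of exceptional indices cannot be reduced.)* Let $1\le q\le\min\{r-1,\alpha\}$ and $X=\mathbb R^n$, with no constraints $g,h$. Put $\bar x=0$, $\bar y_i=0$ for $i\le q$, and $\bar y_i=1$ for $i>q$. With $\rho(y)=y_1+\dots+y_q$, define

$$f_i(x,y)=q(y_i-x_i)-\rho(y)\quad(i\le q),\qquad f_i(x,y)=-\rho(y)\quad(q<i\le r).$$

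Then $F(\bar z)=0$ and $\operatorname{rank}C=q$. For $(x,y)\in\Omega$ and $B=\{i\le q\mid y_i>0\}$, we have

$$\frac1q\sum_{i\in B}f_i(x,y)+\Big(1-\frac{|B|}q\Big)f_r(x,y)=\sum_{i\in B}(y_i-x_i)-\rho(y)=0.$$

Thus $F(x,y)<0$ is impossible, and $\bar z$ is weak Pareto optimal. If $\lambda\in\Delta$ satisfies (5) and (6), then

$$\gamma_i=q\lambda_i,\qquad 0\le\nu_i=q\lambda_i-1-\theta\qquad(i\le q).$$

Hence $\gamma_i\ge1$, and all $q$ biactive indices are exceptional.

**Remark 4.2** In Example 4.1, $L_J\ne L_K$. So, for every $r\ge2$, MOP-WCQ fails although $\mathrm{CQ}(r,r-1)$ and $\mathrm{CQ}(r,0)$ hold. This disproves the inclusion asserted in [6, Theorem 4.2] and the minimality asserted in [6, Theorem 4.1]. The proof of the inclusion uses [6, Lemma 4.1], which states that the polar of the linearized cone is outer semicontinuous. That property fails here: $(e_1,0)$ belongs to the polar at $(0,\bar y+te_1)$ for $0<t<1$, but not at $t=0$.

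For solutions of the original problem, the conclusion of the linear case can also be made partly uniform in $\bar y$.

**Proposition 4.1** *Let $g$ and $h$ be affine, let $\bar x$ be a local weak Pareto optimal solution of (1), and put $s=\alpha-\|\bar x\|_0$. A single weight $\lambda\in\Delta$ gives weak CaC-S-stationarity of all feasible pairs $(\bar x,\bar y)$ with at most $\lfloor s/r\rfloor$ biactive indices. For every $r\ge2$ and $s\ge1$, there are instances in which this fails for $\lfloor s/r\rfloor+1$.*

*Proof.* If $K\subset I$ and $|I\setminus K|\le s$, then $X\cap\mathbb R^I$ is feasible for (1). Lemma 2.3, the equality $T_I=L_I$ and separation give $P(I)\ne\emptyset$.

Consider the sets $P(I)$ with $|I\setminus K|\le\lfloor s/r\rfloor$. Any $r$ of them, say $P(I_1),\dots,P(I_r)$, contain the nonempty set $P(I_1\cup\dots\cup I_r)$. Since $\Delta$ has dimension $r-1$, Helly's theorem gives a point common to all of them.

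For the last assertion, let $\ell=\lfloor s/r\rfloor+1\le s$ and $n=|K|+r\ell$. Split $[n]\setminus K$ into blocks $B_1,\dots,B_r$ of size $\ell$. Let the constraints force the variables within each block to be equal, and let $-f_j$ be their common value on $B_j$. Since $r\ell>s$, some block vanishes at every feasible point near $\bar x$. So $\bar x$ is local weak Pareto optimal. A weight for a pair with $I_{00}=B_j$ must have $\lambda_j=0$, so no weight serves all $r$ blocks. ■

### 4.3 Constraint qualifications for strong stationarity

For $r\ge2$, weak Pareto optimality guarantees positive weights for all objectives $F(x)$ only if $L_J=\{0\}$. Indeed, if $0\ne u\in L_J$, take $f_1=\|x-\bar x\|^2$ and $f_i=-u^Tx$ for $i\ge2$. Then $\bar z$ is Pareto optimal, but $\lambda^TAu<0$ for every $\lambda>0$.

We therefore use Geoffrion's notion [7]. The point $\bar z$ is *locally properly efficient* for (2) if there is $\kappa>0$ such that, for all $z\in\Omega$ near $\bar z$, the vector $\delta=F(z)-F(\bar z)$ satisfies

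$$-\min_i\delta_i\le\kappa\max_i\delta_i. \tag{15}$$

Weakest CQs for proper solutions of general nonlinear programs are studied in [16].

**Theorem 4.3** *Theorem 4.1 remains true if "local weak Pareto optimal" is replaced by "locally properly efficient" and weak stationarity is replaced by strong stationarity. In particular, if $g$ and $h$ are affine, every locally properly efficient solution of (2) is strong CaC-S$_{q(F)}$-stationary.*

*Proof.* Put $R_\varepsilon=\mathrm{Id}+\varepsilon ee^T$. We use the classical fact, compare [13], that $\bar z$ is locally properly efficient for $F$ if and only if it is local weak Pareto optimal for $R_\varepsilon F$ for some $\varepsilon>0$. To verify it, note that (15) implies $\max_i\delta_i\ge0$ and $e^T\delta\ge-r\kappa\max_i\delta_i$. Hence $\max_i(R_\varepsilon\delta)_i\ge0$ for $\varepsilon=1/(r\kappa)$. Conversely, (15) follows from

$$0\le\max_i(R_\varepsilon\delta)_i\le(1+\varepsilon(r-1))\max_i\delta_i+\varepsilon\min_i\delta_i.$$

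Let $W(F)$ be the set of all $\lambda\in\mathbb R^r$, without sign restrictions, for which (5)–(7) can be solved with $q=q(F)$. Fixing the set of possible exceptional indices shows that $W(F)$ is a finite union of polyhedral cones, so it is closed. Multiplication by $R_\varepsilon$ or its inverse preserves $q(F)$ and independence of $y$. Moreover, $W(F)=R_\varepsilon W(R_\varepsilon F)$. It now suffices to show that the weak and strong rules imply each other, for each class of objectives in Theorem 4.1.

Assume the weak rule, and let $\bar z$ be locally properly efficient for $F$. For a suitable $\varepsilon>0$, there is $\mu\in\Delta\cap W(R_\varepsilon F)$. Then $R_\varepsilon\mu=\mu+\varepsilon e>0$ belongs to $W(F)$, and normalization gives strong stationarity.

Assume the strong rule, and let $\bar z$ be local weak Pareto optimal for $F$. For every $\varepsilon>0$, it is locally properly efficient for $R_\varepsilon^{-1}F$. Hence there is $\lambda^\varepsilon\in\Delta$ with $R_\varepsilon^{-1}\lambda^\varepsilon\in W(F)$. Any cluster point as $\varepsilon\downarrow0$ lies in $\Delta\cap W(F)$. ■

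## 5 The number of objectives and the Abadie condition

Our CQs become stronger as $r$ grows. We now determine when they turn into Abadie conditions. The key lemma uses a standard device of sparse recovery: Vandermonde matrices do not annihilate nonzero sparse vectors [5, Chapter 2].

**Lemma 5.1** *Let $T\subset\mathbb R^n$ be a closed cone whose elements have at most $r$ nonzero components. If $d\in H_r(T)$ and $\|d\|_0\le r$, then $d\in T$.*

*Proof.* Put $I=I_\pm(d)$ and $\ell=r-|I|$. Let $U$ be a Vandermonde matrix with $\ell$ rows and distinct nodes, whose columns are indexed by $I^c=[n]\setminus I$. It is omitted if $\ell=0$ or $I^c=\emptyset$. Any $\ell$ or fewer columns are linearly independent. So there is $c>0$ with $\|Uw\|\ge c\|w\|$ whenever $\|w\|_0\le\ell$.

Apply Lemma 2.4 to the map $u\mapsto(u_I,Uu_{I^c})\in\mathbb R^r$. We obtain $u^k\in T$ with $u^k_I\to d_I$ and $Uu^k_{I^c}\to0$. For large $k$, all components of $u_I^k$ are nonzero, so $\|u^k_{I^c}\|_0\le\ell$. Hence $u^k_{I^c}\to0$ and $u^k\to d$. ■

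**Theorem 5.1** *Let $r\ge|J|$, which holds in particular if $r\ge\alpha$. Then $\mathrm{CQ}(r,0)$ is equivalent to $T_J=L_J$, and $\mathrm{CQ}(r,r-1)$ is equivalent to CaC-ACQ.*

*Proof.* Let $B\subset I_{00}$. If $|B|\le r-1$, then $r-|B|\ge|J\setminus B|$. By Lemma 5.1, the inclusion in (11) is then equivalent to $T_{J\setminus B}=L_{J\setminus B}$. If $|B|\ge r$, then $J\setminus B=\emptyset$ and this equality is trivial. ■

We turn to a feasible point $\bar x$ of the original problem (1). Put

$$\mathcal J=\{I\subset[n]\mid K\subset I,\ |I|\le\alpha\},\qquad T^*=\bigcup_{I\in\mathcal J}T_I,\qquad L^*=\bigcup_{I\in\mathcal J}L_I.$$

Near $\bar x$, the feasible set of (1) is the finite union of the sets $X\cap\mathbb R^I$, $I\in\mathcal J$. Its tangent cone is therefore $T^*$, and $T^*=L^*$ is the Abadie condition for (1) viewed as a disjunctive program. Consider the following property:

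$(\mathrm P_r)$ For every $F=F(x)$ with $r$ components for which $\bar x$ is a local weak Pareto optimal solution of (1), all pairs $(\bar x,\bar y)\in\Omega$ are weak CaC-S-stationary.

**Theorem 5.2** *Let $\bar x$ be feasible for (1), and put $s=\alpha-\|\bar x\|_0$.*

1. *$(\mathrm P_r)$ holds if and only if $L^*\subset H_r(T^*)$.*
2. *If $r\ge\alpha$, then $(\mathrm P_r)$ holds if and only if $T^*=L^*$.*
3. *If the functions $g_i$ are convex and $h$ is affine, the equivalence in item 2 holds for all $r\ge\min\{\alpha,s+1\}$.*

*Proof.* 1. The sets $I_0(\bar y)$ with $(\bar x,\bar y)\in\Omega$ are exactly the members of $\mathcal J$, since $I\in\mathcal J$ is obtained from $\bar y=\sum_{i\notin I}e_i$. By (8), all these pairs are weak CaC-S-stationary if and only if $\nabla F(\bar x)u<0$ has no solution in $L^*$. The claim follows from Lemma 2.3.

2. The cone $T^*$ is closed and contained in $L^*$, whose elements have at most $\alpha$ nonzero components. Apply item 1 and Lemma 5.1.

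3. By items 1 and 2, it suffices to show that $(\mathrm P_r)$ fails if $r\ge s+1$ and there is $u\in L^*\setminus T^*$. Among the sets $K\cup I_\pm(u')$, $u'\in L^*$, that contain $K\cup I_\pm(u)$, choose an inclusion-maximal one, $I=K\cup I_\pm(u')$. Then $I\in\mathcal J$ and $u,u'\in L_I$.

For small $\varepsilon>0$, the vector $d=u+\varepsilon u'$ belongs to $L_I\setminus T_I$, and $d_i\ne0$ for all $i\in I\setminus K$. As $T_I$ is a closed convex cone, there is a vector $a$ with $a^Td<0$ and $a^Tw\ge0$ for all $w\in T_I$. Let $F$ have the components

$$a^T(x-\bar x)\qquad\text{and}\qquad-d_ix_i\quad(i\in I\setminus K).$$

There are at most $s+1$ of them, and we repeat one if necessary to obtain $r$. Then $F(\bar x)=0$ and $\nabla F(\bar x)d<0$.

Suppose that a feasible point $x$ of (1) near $\bar x$ satisfies $F(x)<0$. Then $I_\pm(x)\supset I$. Convexity gives $x-\bar x\in L$. Since $K\cup I_\pm(x-\bar x)=I_\pm(x)$ has at most $\alpha$ elements, $x-\bar x\in L^*$. The maximality of $I$ forces $I_\pm(x)=I$. Thus $x$ lies in the convex set $X\cap\mathbb R^I$, so $x-\bar x\in T_I$ and $a^T(x-\bar x)\ge0$, a contradiction.

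Hence $\bar x$ is local weak Pareto optimal. By (8), a pair with $I_0(\bar y)=I$ is not weak CaC-S-stationary. ■

The next two examples show that the thresholds are sharp for all $0\le\|\bar x\|_0\le\alpha<n$. In both, $\bar x=e_1+\dots+e_k$ with $0\le k\le\alpha$. We use the following observation.

> Let $E\subset[n]$ with $|E|>r$. If $T$ contains every vector of $u+\mathbb R^E$ that vanishes at some index of $E$, then $u\in H_r(T)$.

Indeed, a matrix with $r$ rows has a nonzero kernel vector in $\mathbb R^E$. Adding a suitable multiple of it to $u$ makes a component in $E$ vanish without changing the image.

**Example 5.1** *(The threshold $\alpha$.)* Let $2\le\ell\le\alpha$ and consider the single constraint

$$h(x)=\prod_{i=1}^{\ell}(x_i-\bar x_i)=0.$$

Then $L_I=\mathbb R^I$ and $T_I=\{u\in\mathbb R^I\mid u_1\cdots u_\ell=0\}$. If $u\in L_I\setminus T_I$, then $[\ell]\subset I$, and the observation applies with $E=[\ell]$. Hence $L_I\subset H_r(T_I)$ for all $I\in\mathcal J$ and $r<\ell$.

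On the other hand, the forms $-u_1,\dots,-u_\ell$ are all negative at $e_1+\dots+e_\ell\in L_{[\alpha]}$, but never all negative on $T^*$. Take $\bar y$ with $J=[\alpha]$. Then each of $(\mathrm P_r)$, $\mathrm{CQ}(r,0)$ and $\mathrm{CQ}(r,r-1)$ holds exactly for $r<\ell$, while the corresponding Abadie conditions fail. So each additional objective, up to $\alpha$, makes these requirements strictly stronger.

**Example 5.2** *(The convex threshold.)* Consider the single convex constraint

$$g(x)=(x_1-\bar x_1)^2-x_n\le0.$$

Here $L=\{u\mid u_n\ge0\}$. If $n\in I$, the restriction of $g$ to $\mathbb R^I$ has a nonzero gradient, so $T_I=L_I$. If $n\notin I$, then $L_I=\mathbb R^I$ and $T_I=\{u\in\mathbb R^I\mid u_1=0\}$. In particular, $e_1+\dots+e_\alpha\in L^*\setminus T^*$.

Let $u\in L^*\setminus T^*$ and $I=K\cup I_\pm(u)$. The formulas above force $|I|=\alpha$, $n\notin I$ and $1\in I$. The set $E=\{1\}\cup(I\setminus K)$ has $\min\{\alpha,s+1\}$ elements. Let $u'\in\mathbb R^I$ vanish at some $i\in E$. If $i=1$, then $u'\in T_I$. Otherwise, $u'\in L_{I'}=T_{I'}$ for $I'=(I\setminus\{i\})\cup\{n\}\in\mathcal J$.

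By the observation, $(\mathrm P_r)$ holds for every $r<\min\{\alpha,s+1\}$, although $T^*\ne L^*$.

We finish with an application to portfolio selection. Let $X$ be given by $e^Tx=1$, $0\le x\le e$ and any number of further linear restrictions. Let the objectives be smooth measures of risk and return, together with one fixed-charge objective $c^T(e-y)$. Then $\operatorname{rank}\nabla_yF\le1$. By Theorem 4.2, every local weak Pareto optimal solution of (2) has multipliers with at most one exceptional asset, regardless of the numbers of assets, restrictions and objectives. By Theorem 4.3, the weights can be chosen positive at locally properly efficient solutions.

## 6 Conclusions and Final Remarks

For the relaxation of a smooth MOPCaC with affine constraints, we proved a multiplier rule with at most $\min\{r-1,\operatorname{rank}\nabla_yF\}$ exceptional indices, and showed that this bound is sharp. For nonlinear constraints, $\mathrm{CQ}(r,r-1)$ is necessary and sufficient for the rule to hold for all objectives $F(x,y)$. The condition $\mathrm{CQ}(r,0)$ plays the same role for objectives $F(x)$. These results extend the stationarity theorem of [6] and correct the accompanying statements on MOP-WCQ.

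The weakest CQs coincide with Abadie conditions when $r\ge\alpha$. For the original problem with convex constraints, this already happens when $r\ge\min\{\alpha,\alpha-\|\bar x\|_0+1\}$. Below these thresholds, stationarity can be guaranteed even though the Abadie conditions fail.
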